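\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gntk}{k_{\mathrm{GNN}}}
\newcommand{\alg}{\textsc{GNTK-FTRL}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Graph Neural Network Bandits:\\ Minimax Regret up to a Universal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandit optimization over a set of graphs, with rewards of bounded norm in the Hilbert space of the graph neural tangent kernel. For $d$-dimensional node features and $L$ ReLU layers, Kassraie, Krause and Bogunovic proved a regret bound of order $T^{1-1/(2d)}\sqrt{\log|\cG|}$ on a domain $\cG$, up to factors of $\log T$ and an unspecified function of $d$ and $L$. For every $d\ge3$, we determine the minimax regret up to a \emph{universal} constant. At unit reward and noise scale and long horizons, it is
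\[
d^{-1/4}\,L^{\frac{d-1}{2d}}\;T^{1-\frac1{2d}}\log^{\frac1{2d}}(1/\delta)
\]
at confidence $1-\delta$, and a single formula covers all shorter horizons as well. Neither the number of graphs, nor the number of nodes, nor $\log T$ enters this expression. The upper bound holds even if an adversary changes the reward function in every round and the noise has only a finite variance. The lower bound holds for a fixed reward function with Gaussian noise. For $d=2$, the bounds differ by a factor of $\log^{3/4}T$.
\end{abstract}

\section{Introduction}

In molecule and material design, a learner searches a large collection of graphs using few noisy evaluations. \citet{kkb} formulated this task as a bandit problem whose reward has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of the graph neural tangent kernel (GNTK). Their main regret theorem \citep[Theorem 4.3]{kkb} states that the elimination algorithm \textsc{GNN-PE}, with regularization $\lambda$ and $\sigma$-sub-Gaussian noise, satisfies with probability $1-\delta$
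\begin{equation}\label{eq:old}
R_T=\tilde{\mathcal O}\Big(\sqrt{T\gamma_T}\Big(B+\tfrac{\sigma}{\sqrt\lambda}\sqrt{\log(|\cG|/\delta)}\Big)\Big),
\qquad \gamma_T=\mathcal O\big(T^{\frac{d-1}{d}}\log^{\frac1d}T\big).
\end{equation}

This guarantee leaves three questions open. First, a domain of graphs on $N$ nodes can have $\log|\cG|$ of order $N^2$, in which case \eqref{eq:old} grows linearly with $N$. Is any such dependence needed? Second, the average regret decays only as $T^{-1/(2d)}$. A factor of two in the regret thus changes the required number of evaluations by $4^d$, so the hidden logarithms and the hidden function of dimension and depth matter a great deal. What are their correct values? Third, does the problem become harder if the reward changes over time? We answer these questions for $d\ge3$.

\textbf{Related Work.}
Kernelized bandits were analyzed through the information gain $\gamma_T$ in \citep{srinivas}. Regret of order $\sqrt{T\gamma_T}$, up to logarithms of the horizon and of the number of actions, is attained in \citep{valko,camilleri,li}, and \citet{wu} study Thompson sampling with graph networks. For adversarial rewards, \citet{zhang} and \citet{iwazaki} recently obtained the same order with exponential weights. On a graph domain, the bound of \citep{zhang} is $\mathcal O(B\sqrt{T\gamma_T\log|\cG|})$, in expectation against an oblivious adversary. On Euclidean domains, discretization turns the logarithm of the number of actions into $\log T$. Embeddings of large graphs, however, fill out an infinite-dimensional convex hull, and discretizing it costs a power of $T$.

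Lower bounds for Mat\'ern kernels appear in \citep{scarlett,cai}, the latter including the dependence on $\delta$. \citet{ma} prove an $\Omega(\sqrt{T\gamma_T/\log T})$ bound for general kernels. They also find the exact order in $T$ of the expected stochastic regret for Mat\'ern kernels of smoothness below two on a cube. These rates treat the kernel and the dimension as fixed, and the matching upper bounds concern actions that are single points. The spectrum of the ReLU tangent kernel in fixed dimension and depth is described in \citep{bietti,chen}. We need estimates that are uniform in both.

Our algorithm builds on several known ideas. Square-root potentials remove the logarithm from multi-armed bandit bounds \citep{audibert}, and chaining has been used algorithmically in nonparametric online learning \citep{cesa}. Ridge estimates with a bonus that offsets their bias appear in \citep{luo,liu,zhang,iwazaki}; see also the biased updates of \citep{zimmert}. Including a predictable term in the current update is the optimistic principle of \citep{rakhlin}. Damping observations by an influence function is standard in robust estimation \citep{andrews,catoni} and was used for kernel bandits in \citep{camilleri}. Our features adapt the construction of polynomial meshes from positive cubature \citep{bos,dai}.

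\textbf{Main Contributions.}
We give an algorithm, \alg, whose regret on every graph domain (Theorem~\ref{thm:main}) matches a lower bound (Theorem~\ref{thm:lower}) up to a universal constant, jointly in horizon, dimension, depth and confidence. In particular, adversarial rewards are no harder in the worst case than a fixed reward. The algorithm regularizes the \emph{pooled node features} of its sampling distribution at several resolutions, and chooses the ridge penalty proportional to these same features. This coupling removes both $\log|\cG|$ and $\log T$. The underlying bound (Theorem~\ref{thm:general}) also applies to other mean-pooled kernels (Corollary~\ref{cor:hull}). Table~\ref{tbl} compares the results.

\section{Problem Statement}\label{sec:problem}

In each round $t\le T$, the environment picks a reward function $f_t:\cG\to\R$, possibly depending on all previous rounds. The learner then draws a graph $G_t\in\cG$ without seeing $f_t$, and observes $y_t=f_t(G_t)+\epsilon_t$. The noise variables are i.i.d., with mean zero and variance at most $\sigma^2$, and $\epsilon_t$ is independent of $G_t$, $f_t$ and the past. The regret is
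\[
R_T(G)=\sum_{t=1}^T\big(f_t(G)-f_t(G_t)\big),\qquad R_T=\max_{G\in\cG}R_T(G).
\]
If the sequence $(f_t)$ is fixed in advance, then $R_T=R_T(G^*)$ for a deterministic $G^*$. This includes the setting of \citep{kkb}, where $f_t=f^*$ and the noise is sub-Gaussian. The learner knows $T$, $B$ and $\sigma$. \emph{In all upper bounds we take $\sigma\ge B$}, which can be arranged by increasing $\sigma$.

\textbf{Graph Domain.}
The domain $\cG$ is any finite set of graphs with node features in $\R^d$, $d\ge2$. The number of nodes $N_G$ may vary with $G$. As in \citep{kkb}, node $i$ of $G$ is represented by $\bar h_{G,i}\in\Sph$, obtained by summing the features over its closed neighborhood and normalizing.

\textbf{Reward Model.}
Consider a network that applies $L\ge1$ hidden ReLU layers to each $\bar h_{G,i}$ and averages over nodes. By \citep[Proposition 3.1]{kkb}, its limiting tangent kernel is
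\begin{equation}\label{eq:gntk}
\gntk(G,G')=\frac1{N_GN_{G'}}\sum_{i,i'}k\big(\bar h_{G,i}^\top\bar h_{G',i'}\big),
\end{equation}
where $k$ is the neural tangent kernel \citep{jacot,bietti}. We use the normalization $k(1)=1$. Unrolling the usual recursion gives
\begin{equation}\label{eq:ntk}
k(u)=\frac1{L+1}\sum_{l=0}^Lu_l\prod_{i=l}^{L-1}\kappa_0(u_i),\qquad u_0=u,\quad u_{l+1}=\kappa_1(u_l),
\end{equation}
with $\kappa_0(u)=1-\arccos(u)/\pi$ and $\kappa_1(u)=u\kappa_0(u)+\sqrt{1-u^2}/\pi$. Each $f_t$ has RKHS norm at most $B$. Equivalently, for a feature map $\Phi$ of $\gntk$ we have $f_t(G)=\langle w_t,\Phi(G)\rangle$ with $\|w_t\|\le B$. Since $\|\Phi(G)\|\le1$, every algorithm has $R_T\le2BT$.

\section{The Graph Neural Tangent Kernel}\label{sec:kernel}

By Schoenberg's theorem \citep{schoenberg}, $k=\sum_{r\ge0}\mu_rP_r$ with $\mu_r\ge0$ and $\sum_r\mu_r=1$. Here $P_r$ is the Gegenbauer polynomial of degree $r$ for $\Sph$, with $P_r(1)=1$. We first bound the tail of this expansion from above, and the tail of the Taylor expansion from below.

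\begin{proposition}\label{prop:tails}
There is a random variable $\xi\in\{0,1,\dots\}$ with $k(u)=\E u^\xi$ on $[-1,1]$. For integers $n$,
\[
\sum_{r\ge n}\mu_r\le\frac{4L}{\sqrt{\max\{n,n^2/d\}}}\quad(n\ge1),
\qquad
\PP(\xi\ge n)\ge\frac{L}{5184\sqrt n}\quad(n\ge L^2).
\]
\end{proposition}

\textbf{Pooled Features.}
We summarize a graph by nonnegative features at several resolutions, with total mass at most one at each resolution. This constraint is preserved by averaging over nodes, which is why the size of the graph plays no role.

\begin{definition}\label{def:dec}
Let $\Phi$ map $\cG$ into the unit ball of a Hilbert space, and let $\eps\in(0,1]$. An \emph{$\eps$-decomposition} of $\Phi$ consists of a finite set $Z$ partitioned into levels $Z_j$ of sizes $K_j\ge1$, radii $r_j\ge\eps$, vectors $v_z$, and features $a_z:\cG\to[0,\infty)$, such that for all $G$ and $j$,
\[
\max_{z\in Z_j}\|v_z\|\le r_j,\qquad\sum_{z\in Z_j}a_z(G)\le1,\qquad\Big\|\Phi(G)-\sum_{z\in Z}a_z(G)v_z\Big\|\le\eps .
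\]
Its \emph{cost} is $\cC=\big(\sum_j(K_jr_j^2)^{1/3}\big)^3$.
\end{definition}

The cost of decomposing the GNTK is governed by the continuous increasing function
\[
\Gamma(s)=\begin{cases}(ed/s)^s,&0<s\le d,\\ e^d(s/d)^{d/2},&s\ge d.\end{cases}
\]

\begin{proposition}\label{prop:dec}
There is a universal constant $A\ge1$ with the following property. For every domain and every real $s\ge16L^2$, the GNTK has a feature map with an $\eps$-decomposition such that $\eps^2=4L/\sqrt s$ and
\[
\cC\le L\,\Gamma(As)/s\quad\text{if }d\ge3,\qquad\qquad\cC\le AL\log^3s\quad\text{if }d=2.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:kernel}.

\section{GNN Bandits at the Minimax Rate}

We first define the rate, then construct reward estimates, and finally state the algorithm and its guarantees.

\subsection{Critical Resolution}

For $\delta\in(0,1)$, define
\begin{equation}\label{eq:rate}
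\iota=\log\frac3\delta,\qquad\Upsilon=\frac{B^2T}{\sigma^2\iota},\qquad
s_*=\min\{s\ge L^2:\Gamma(s)\ge L\Upsilon\},\qquad\rho=\frac{\sqrt L}{s_*^{1/4}} .
\end{equation}
Here $\Upsilon$ is an effective sample size, and $s_*$ is the resolution that it can support. The minimax regret will be of order $\rho BT$. For long horizons, meaning $L\Upsilon\ge e^d$, inverting $\Gamma$ gives
\begin{equation}\label{eq:long}
\rho BT=\min\Big\{BT,\ \sqrt e\;d^{-1/4}\,(B\sqrt L)^{1-\frac1d}\,\sigma^{\frac1d}\;T^{1-\frac1{2d}}\log^{\frac1{2d}}(3/\delta)\Big\}.
\end{equation}
For short horizons, suppose $h=\log(L\Upsilon)\in(0,d]$. The solution of $\Gamma(s)=e^h$ satisfies $\log(ed/h)=\log(ed/s)-\log\log(ed/s)$, which is within a factor of two of $\log(ed/s)=h/s$. Hence, up to universal constants,
\[
\rho BT\asymp BT\min\Big\{1,\ \sqrt L\,\big(\log(ed/h)/h\big)^{1/4}\Big\}.
\]
If $L\Upsilon\le1$, then $\rho=1$.

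\subsection{Reward Estimates}

Fix an $\eps$-decomposition of $\Phi$, and write $a(G)=(a_z(G))_{z\in Z}$. We use the parameters
\begin{equation}\label{eq:params}
\ell_j=\frac{\eps^2}{r_j^2}\Big(\frac{K_jr_j^2}{\cC}\Big)^{1/3},\qquad
Y=\frac{\sigma^2}{\eps B},\qquad\beta=\frac B\eps,\qquad S=\eps\sqrt\Upsilon,\qquad\eta=\frac{S}{4\eps BT}.
\end{equation}
Let $\E_t$ denote expectation given the past and $f_t$. For a distribution $\pi$ on $\cG$ and a function $g$ on $\cG$, write $\pi(g)=\sum_G\pi(G)g(G)$.

We make the observations bounded by passing to $\tilde y_t=Y\sin(y_t/Y)$. Regression can amplify a generic small bias, such as that caused by clipping. The sine is useful because its bias has small norm in a known RKHS.

\begin{lemma}[Bounded Observations]\label{lem:sine}
Let $\tilde\Phi=\Phi\oplus\eps\bigoplus_{n\ge0}\Phi^{\otimes n}/\sqrt{n!}$. Then $\E_t[\tilde y_t^2\mid G_t]\le2\sigma^2$ and $\E_t[\tilde y_t\mid G_t]=\tilde f_t(G_t)$, where $\tilde f_t=\langle\tilde w_t,\tilde\Phi\rangle$ satisfies $\|\tilde w_t\|\le2B$ and $\max_G|\tilde f_t(G)-f_t(G)|\le3\eps B$.
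\end{lemma}

For $z\in Z_j$, let $\bar a_z=a_z+1/K_j$ and $\lambda_z=\ell_j\bar a_z$. Both are functions on $\cG$. When $G_t$ is drawn from $\pi$, our estimate is
\begin{equation}\label{eq:est}
\hat\theta_t=M_\pi^{-1}a(G_t)\,\tilde y_t,\qquad M_\pi=\pi(aa^\top)+\Lambda_\pi,\qquad\Lambda_\pi=\operatorname{diag}\big(\pi(\lambda_z)\big)_{z\in Z}.
\end{equation}
Its bias depends on how well $\tilde\Phi$ can be regressed on $a$. For a linear map $W$ from $\R^Z$ to the feature space of $\tilde\Phi$, set
\[
b_W(G)=\|\tilde\Phi(G)-Wa(G)\|^2+\sum_{z\in Z}\lambda_z(G)\|We_z\|^2,\qquad F(\pi)=\min_W\pi(b_W),
\]
where $(e_z)$ is the standard basis.

\begin{lemma}[Bias Bound]\label{lem:bias}
The minimum is attained at $W_\pi=\pi(\tilde\Phi a^\top)M_\pi^{-1}$. The function $F$ is concave and differentiable, with $\nabla F(\pi)=b_{W_\pi}$ and $F(\pi)\le6\eps^2$. If $G_t\sim\pi$, then for all $G\in\cG$,
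\[
\big|\tilde f_t(G)-a(G)^\top\E_t\hat\theta_t\big|\le\eps B+\beta\,b_{W_\pi}(G).
\]
\end{lemma}

The proofs are in Appendix~\ref{app:est}. The bias can be large at an individual graph, but its average under $\pi$ is $\mathcal O(\eps B)$. We therefore give $\beta b_{W_\pi}$ as a bonus. Because this bonus is a gradient, adding $\beta F$ to the learner's objective accounts for it one round early, and it never enters the stability analysis.

\subsection{Bandit Optimization with Pooled Features}

Define the regularizer
\[
\Psi(\pi)=\frac1\eta\sum_j\sum_{z\in Z_j}\sqrt{\pi(\bar a_z)/\ell_j}.
\]
The algorithm \alg{} starts from $U_0=\Psi$ and repeats the following steps for $t=1,\dots,T$.
\begin{enumerate}
\item Choose $\pi_t\in\argmax_\pi\{U_{t-1}(\pi)+\beta F(\pi)\}$, over distributions on $\cG$.
\item Draw $G_t\sim\pi_t$, observe $y_t$, and compute $\hat\theta_t$ from \eqref{eq:est} with $\pi=\pi_t$.
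\item Set $b_t=b_{W_{\pi_t}}$, $g_t=a^\top\hat\theta_t+\beta b_t$, and $U_t(\pi)=U_{t-1}(\pi)+\pi(g_t)$.
\end{enumerate}
Each round requires one smooth concave maximization over a simplex. The map $\tilde\Phi$ enters only through its kernel, which for the GNTK is $\gntk+\eps^2\exp(\gntk)$.

\begin{theorem}[Regret from a Decomposition]\label{thm:general}
Let $\Phi$ be any feature map with an $\eps$-decomposition of cost $\cC\le\eps^4\Upsilon$, and let $f_t=\langle w_t,\Phi\rangle$ with $\|w_t\|\le B\le\sigma$. For each $G\in\cG$, \alg{} satisfies $R_T(G)\le41\eps BT$ with probability at least $1-\delta$. With probability at least $1-2T\delta$, this holds for all $G$ simultaneously.
\end{theorem}

Combining this theorem with Proposition~\ref{prop:dec} gives our main result.

\begin{theorem}[GNTK Regret Bound]\label{thm:main}
There is a universal constant $C$ such that the following holds for all $d\ge3$, $L,T\ge1$, $\sigma\ge B>0$ and $\delta\in(0,1)$. On every graph domain, \alg{} with a suitable decomposition satisfies, against every environment of Section~\ref{sec:problem} and for each $G\in\cG$,
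\[
R_T(G)\le C\rho BT\qquad\text{with probability at least }1-\delta.
\]
In particular, this bounds $R_T$ whenever the rewards are fixed in advance. For $d=2$, the statement holds with an additional factor $\log^{3/4}(eT)$.
\end{theorem}

Against an adaptive adversary, the best graph in hindsight is random. By the last part of Theorem~\ref{thm:general}, the bound then applies to $R_T$ after replacing $\delta$ by $\delta/(2T)$ in \eqref{eq:rate}.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There is a universal constant $c>0$ such that the following holds for all $d\ge2$, $L,T,N\ge1$, $B,\sigma>0$ and $\delta\in(0,1/8]$. There is a domain of $N$-node graphs on which, for every algorithm, some fixed reward of RKHS norm at most $B$, observed with $\mathcal N(0,\sigma^2)$ noise, gives
\[
\PP(R_T\ge c\rho BT)>\delta.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. For $d\ge3$, $\sigma\ge B$ and $\delta\le1/8$, the best worst-case regret achievable at confidence $1-\delta$ thus lies between $c\rho BT$ and $C\rho BT$. If $\sigma<B$, we apply the upper bound with $\sigma=B$, which changes \eqref{eq:long} by a factor of at most $(B/\sigma)^{1/d}$.

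\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Result}&\textbf{Rewards}&\textbf{Cumulative Regret}\\
\midrule
\textsc{GNN-PE} \citep{kkb}&fixed&$C_{d,L}\,T^{1-\frac1{2d}}\sqrt{\log|\cG|}\,\operatorname{polylog}T$\\
Exponential weights \citep{zhang}, in expectation&adversarial&$C_{d,L}\,T^{1-\frac1{2d}}\sqrt{\log|\cG|}\,\log^{\frac1{2d}}T$\\
Theorem~\ref{thm:main}&adversarial&$C\,d^{-1/4}L^{\frac{d-1}{2d}}\,T^{1-\frac1{2d}}$\\
Theorem~\ref{thm:lower} (lower bound)&fixed&$c\,d^{-1/4}L^{\frac{d-1}{2d}}\,T^{1-\frac1{2d}}$\\
\bottomrule
\end{tabular}
\caption{Bounds for $d\ge3$, $B=\sigma=1$, constant $\delta$ and large $T$. The first two rows use the bound on $\gamma_T$ in \eqref{eq:old}. The constants $c$ and $C$ do not depend on $d$, $L$, $N$ or $\cG$.}\label{tbl}
\end{table}

The method extends to other architectures with mean pooling, given only a covering bound for the embeddings of \emph{individual nodes}.

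\begin{corollary}\label{cor:hull}
Let $\mathcal X$ be a subset of the unit ball of a Hilbert space. Suppose that for all $j\ge1$ it contains a $2^{-j}$-net of size at most $\kappa2^{jV}$, where $V>2$. If each $\Phi(G)$ is a convex combination of points of $\mathcal X$, then Theorem~\ref{thm:main} holds for rewards linear in $\Phi$ with the bound $C_VBT(\kappa/\Upsilon)^{1/(V+2)}$, where $C_V$ depends only on $V$.
\end{corollary}

\section{Conclusion}

For $d\ge3$ and $\sigma\ge B$, we determined the minimax regret of bandits with GNTK rewards up to a universal constant. The lower bound already holds for single-node graphs, a fixed reward and Gaussian noise. Large graphs, large domains, changing rewards and finite-variance noise therefore add only a constant factor.

Some limitations remain. Our constants are not optimized, and a factor $\log^{3/4}T$ is open for $d=2$. The characterization is worst-case over domains, so \eqref{eq:old} can be smaller on a domain with few graphs and small information gain. Finally, \alg{} uses the limiting kernel and trains no network. It needs no condition on the width or on the smallest eigenvalue of the kernel matrix, but its computation grows with $|\cG|$, and we do not claim that \textsc{GNN-PE} attains the same rate.

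\appendix
\numberwithin{equation}{section}

\section{Properties of the Tangent Kernel}\label{app:kernel}

\subsection{Tail Bounds}

\begin{lemma}\label{lem:edge}
For $u\in[-1,1]$ we have $1-k(u)\le2L\sqrt{1-u}$. If $1-u\le1/(5L^2)$, then also $1-k(u)\ge L\sqrt{1-u}/18$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:edge}}]
Let $\vartheta_l=\arccos u_l$ and $\vartheta=\vartheta_0$, so that $\sqrt{2(1-u)}\le\vartheta\le\pi\sqrt{(1-u)/2}$. We have
\begin{equation}\label{eq:step}
0\le u_{l+1}-u_l=(\sin\vartheta_l-\vartheta_l\cos\vartheta_l)/\pi\le\vartheta_l^3/(3\pi).
\end{equation}
In particular $\vartheta_l\le\vartheta$. Numbers $x_i\in[-1,1]$ satisfy $1-\prod_ix_i\le\sum_i(1-x_i)$. Applying this to each term of \eqref{eq:ntk},
\[
1-k(u)\le1-u+\frac{L\vartheta}{2\pi}\le\Big(\sqrt2+\frac L{2\sqrt2}\Big)\sqrt{1-u}\le2L\sqrt{1-u}.
\]
If $1-u\le1/(5L^2)$, then $\vartheta\le1/L$. For $l\le L$, \eqref{eq:step} gives
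\[
\vartheta_l^2/2\ge1-u_l\ge11\vartheta^2/24-L\vartheta^3/(3\pi)\ge\vartheta^2/8 .
\]
The $l$-th term of the sum in \eqref{eq:ntk} is therefore at most $(1-\vartheta/(2\pi))^{L-l}\le1-(L-l)\vartheta/(4\pi)$. Averaging over $l$ yields $1-k(u)\ge L\vartheta/(8\pi)\ge L\sqrt{1-u}/18$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:tails}}]
We have $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$, $\kappa_1'=\kappa_0$, $\kappa_1(0)>0$ and $\kappa_0(1)=\kappa_1(1)=1$. Thus $\kappa_0$ and $\kappa_1$ are probability generating functions. This class is closed under composition, products and mixtures, so it contains $k$.

Fix $x\in\Sph$, and draw $X$ from the heat kernel $e^{t\Delta}(x,\cdot)$ of the sphere. Then $\E P_r(x^\top X)=e^{-tr(r+d-2)}$, and in particular $\E(1-x^\top X)\le t(d-1)$. By Lemma~\ref{lem:edge} and Jensen's inequality,
\[
\sum_r\mu_r\big(1-e^{-tr(r+d-2)}\big)=\E\big[1-k(x^\top X)\big]\le2L\sqrt{t(d-1)}.
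\]
Take $t=1/(n(n+d-2))$. The left side is at least $\frac12\sum_{r\ge n}\mu_r$, and $t(d-1)\le1/\max\{n,n^2/d\}$. This proves the first bound.

For the second, $1-(1-1/n)^\xi\ge\min\{\xi,n\}/(2n)$ and Lemma~\ref{lem:edge} give $\E\min\{\xi,n\}\le4L\sqrt n$. For $0<\tau\le1/(5L^2)$, it follows that
\[
\frac{L\sqrt\tau}{18}\le\E\big[1-(1-\tau)^\xi\big]\le\tau\,\E\min\{\xi,n\}+\PP(\xi\ge n)\le4\tau L\sqrt n+\PP(\xi\ge n).
\]
The choice $\sqrt\tau=1/(144\sqrt n)$ is admissible for $n\ge L^2$ and gives the claim.
\end{proof}

\subsection{Construction of the Pooled Features}

Let $\Pi_n$ be the space of polynomials of degree at most $n$ restricted to $\Sph$. Its dimension is
\begin{equation}\label{eq:dim}
D_n=\binom{n+d-1}{d-1}+\binom{n+d-2}{d-1}=\Big(1+\frac{2n}{d-1}\Big)\prod_{i=1}^{d-2}\Big(1+\frac ni\Big).
\end{equation}
The next lemma follows the cubature approach of \citep{bos,dai}.

\begin{lemma}\label{lem:mesh}
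For $n\ge1$, there are at most $D_{4n}$ points $x_i\in\Sph$ and functions $q_i$ such that, for all $p\in\Pi_n$ and $x\in\Sph$,
\[
p(x)=\sum_iq_i(x)p(x_i),\qquad\sum_i|q_i(x)|\le\sqrt{D_{2n}/D_n}.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mesh}}]
By Tchakaloff's theorem \citep{bayer}, there are at most $D_{4n}$ points $x_i$ and weights $\nu_i>0$ such that $\sum_i\nu_ip(x_i)=\int p$ for all $p\in\Pi_{4n}$, where the integral is against the uniform probability measure. Let $\mathsf K_n$ be the reproducing kernel of $\Pi_n$ in $L^2$ of this measure. By rotation invariance, $\int\mathsf K_n(x,\cdot)^2=\mathsf K_n(x,x)=D_n$. Set
\[
q_i(x)=\nu_i\,\mathsf K_{2n}(x,x_i)\,\mathsf K_n(x,x_i)/D_n .
\]
For $p\in\Pi_n$, exactness gives $\sum_iq_i(x)p(x_i)=D_n^{-1}\int\mathsf K_{2n}(x,\cdot)\mathsf K_n(x,\cdot)p$. This equals $p(x)$, because $\mathsf K_n(x,\cdot)p\in\Pi_{2n}$. Cauchy--Schwarz and exactness give $\sum_i|q_i(x)|\le\sqrt{D_{2n}D_n}/D_n$.
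\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:dec}}]
Let $\omega=\Gamma(\min\{s,d\})$, so that $\omega\ge\Gamma(1)=ed$. Let $J$ be the integer with $n_0\le2^J<2n_0$, where $n_0=\min\{s,\sqrt{sd}\}$. Note that $\max\{n_0,n_0^2/d\}=s$.

\paragraph{Step 1 (Dimension counts)}
For $1\le n\le2^J$, we claim that
\begin{equation}\label{eq:counts}
D_{4n}\le\omega^{10}\max\{1,n/d\}^{d-1},\qquad D_{2n}/D_n\le\omega^{10}.
\end{equation}
We use $D_{4n}\le2\binom{4n+d-1}{d-1}$. If $s\le d$, then $4n\le8s$, and
\[
D_{4n}\le2\big(e(1+d/(8s))\big)^{8s}\le2(9/8)^{8s}\omega^8\le2\omega^9\le\omega^{10},
\]
which gives both claims. If $s>d$, then $\omega=e^d$ and $D_{4n}\le2(9e)^{d-1}\max\{1,n/d\}^{d-1}$. Moreover $D_{2n}\le2^{d-1}D_n$ by \eqref{eq:dim}.

\paragraph{Step 2 (Features)}
By the addition formula for spherical harmonics, $k(x^\top x')$ has a feature map $\phi$ with one orthogonal block for each degree $r$. The coordinates of this block are polynomials of degree $r$, and its squared norm is $\mu_r$ at every $x$. By \eqref{eq:gntk}, we may take $\Phi(G)$ to be the average of $\phi$ over the aggregated node features of $G$.

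Let $\phi_0$ be the block of degree zero. For $1\le j\le J$, let $\phi_j$ collect the degrees in $[2^{j-1},2^j)$. Proposition~\ref{prop:tails} and $\mu_0\le1$ give
\[
\Big\|\phi(x)-\sum_{j=0}^J\phi_j(x)\Big\|^2\le\frac{4L}{\sqrt s}=\eps^2\le1,\qquad\|\phi_j(x)\|^2\le8L\sqrt d\,2^{-j}.
\]
For level $j$, apply Lemma~\ref{lem:mesh} with $n=2^j$, so that $\phi_j(x)=\sum_iq_i(x)\phi_j(x_i)$. Let $Z_j$ consist of the triples $(j,i,\pm)$, and set
\[
a_{j,i,\pm}(G)=\frac{\omega^{-5}}{N_G}\sum_{l=1}^{N_G}\max\{\pm q_i(\bar h_{G,l}),0\},\qquad
v_{j,i,\pm}=\pm\omega^5\phi_j(x_i),\qquad r_j^2=8\omega^{10}L\sqrt d\,2^{-j}.
\]
The features at each level sum to at most one by \eqref{eq:counts}. Since $2^j<2\sqrt{sd}$, we have $r_j\ge\eps$. Averaging over nodes does not increase the bound on the remainder, so this is an $\eps$-decomposition. Using $K_j\le2D_{4n}$, $2^{-j}\max\{1,2^j/d\}\le1$ and $16\sqrt d\le\omega^2$, we obtain
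\[
K_jr_j^2\le\omega^{22}L\max\{1,2^j/d\}^{d-2}.
\]

\paragraph{Step 3 (Cost)}
If $d=2$, then $\omega=e^2$ and $\cC\le e^{44}L(J+1)^3$, which proves the claim.

Let $d\ge3$. At most $d$ levels have $2^j\le d$. On the remaining levels, the cube roots of the last bound grow geometrically with ratio at least $2^{1/3}$, and so sum to at most five times the last one. As $d+5\le\omega$,
\[
\cC\le\omega^{25}L\max\{1,2^J/d\}^{d-2}.
\]
We have $2^J/d<2\sqrt{s/d}$. If $2^J>d$, then $s>d/2$ and hence $\omega\ge(2e)^{d/2}\ge2^d$. In all cases, therefore,
\[
\max\{1,2^J/d\}^{d-2}\le\omega\max\{1,s/d\}^{(d-2)/2}\le\omega\,\Gamma(s)\,d/s\le\omega^2\,\Gamma(s)/s .
\]
Thus $\cC\le\omega^{27}L\Gamma(s)/s$.

\paragraph{Step 4 (Absorbing $\omega$)}
It remains to find a universal $A$ with $\omega^{27}\Gamma(s)\le\Gamma(As)$. Write $\log\Gamma(s)=d\,\psi(s/d)$, where $\psi(x)=x\log(e/x)$ for $x\le1$ and $\psi(x)=1+\frac12\log x$ for $x\ge1$. This function is increasing and does not depend on $d$. We need $\psi(Ax)\ge\psi(x)+27\psi(\min\{x,1\})$ for all $x>0$. For $x\ge1$, any $A\ge e^{54}$ works. Since $\psi(29x)/\psi(x)\to29$ as $x\to0$, any $A\ge29$ works on some interval $(0,x_0]$. For $x\in[x_0,1]$, it suffices to take $A$ so large that $\psi(Ax_0)\ge28$.
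\end{proof}

\section{Properties of the Reward Estimates}\label{app:est}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sine}}]
As $|\tilde y_t|\le|y_t|$, the conditional second moment is at most $B^2+\sigma^2\le2\sigma^2$. Let $\varphi=\E e^{\mathrm i\epsilon_t/Y}$. Then $|\varphi|\le1$, and $|\varphi-1|\le\sigma^2/(2Y^2)$ because the noise is centered. The conditional mean is given by
\[
\tilde f_t=Y\operatorname{Im}\big(\varphi e^{\mathrm if_t/Y}\big)=f_t+\sum_{n\ge0}\alpha_nf_t^n,
\]
where $\alpha_0=Y\operatorname{Im}\varphi$, $\alpha_1=\operatorname{Re}\varphi-1$, and $|\alpha_n|\le Y^{1-n}/n!$ for $n\ge2$. Since $\sigma^2/Y=\eps B$ and $B/Y\le\eps\le1$, we have $|\alpha_n|B^n\le\eps B/n!$ for every $n\ge0$. Hence $|\tilde f_t-f_t|\le e\eps B$. Finally, $\tilde f_t=\langle\tilde w_t,\tilde\Phi\rangle$ for
\[
\tilde w_t=w_t\oplus\bigoplus_{n\ge0}\eps^{-1}\alpha_n\sqrt{n!}\;w_t^{\otimes n},\qquad\|\tilde w_t\|^2\le(1+e)B^2.\qedhere
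\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bias}}]
Expanding the squares,
\[
\pi(b_W)=\pi(\|\tilde\Phi\|^2)-2\operatorname{tr}\big(W^*\pi(\tilde\Phi a^\top)\big)+\operatorname{tr}(W^*WM_\pi).
\]
The matrix $M_\pi$ is positive definite on a neighborhood of the simplex. There $W_\pi$ is the unique minimizer and depends smoothly on $\pi$. The derivative in $W$ vanishes at $W_\pi$, so the chain rule gives $\nabla F(\pi)=b_{W_\pi}$. As a minimum of linear functions, $F$ is concave.

To bound $F$, take the map with $We_z=v_z\oplus0$. Since $\sum_{z\in Z_j}\bar a_z\le2$ and $\sum_j\ell_jr_j^2=\eps^2$,
\[
b_W(G)\le(1+e)\eps^2+2\sum_j\ell_jr_j^2\le6\eps^2 .
\]
By Lemma~\ref{lem:sine}, $a(G)^\top\E_t\hat\theta_t=a(G)^\top M_\pi^{-1}\pi(a\tilde f_t)=\langle\tilde w_t,W_\pi a(G)\rangle$. The bias at $G$ is therefore at most
\[
2B\|\tilde\Phi(G)-W_\pi a(G)\|\le2B\sqrt{b_{W_\pi}(G)}\le\eps B+\beta\,b_{W_\pi}(G).\qedhere
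\]
\end{proof}

\section{Proofs of the Regret Upper Bounds}\label{app:upper}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
Write $\bar R=\eps BT$, $S_j=\sqrt{K_j/\ell_j}$, $\lambda_{t,z}=\pi_t(\lambda_z)$ and $\|x\|_t^2=\sum_zx_z^2/\lambda_{t,z}$. From \eqref{eq:params} and the assumption on $\cC$,
\begin{equation}\label{eq:ids}
\sum_jS_j=\frac{\sqrt\cC}\eps\le S,\qquad YS^2\iota=\bar R,\qquad\sigma^2T=Y\bar R,\qquad\eta=\frac S{4\bar R}.
\end{equation}
Also $\iota\ge1$, and $r_j\ge\eps$ implies $\ell_j\le1$, so $S\ge1$. By Cauchy--Schwarz within each level,
\begin{equation}\label{eq:range}
0\le\eta\Psi(\pi)\le\sqrt2\,S\quad\text{for all }\pi,\qquad\text{so that}\quad\max_\pi\Psi(\pi)\le4\sqrt2\,\bar R.
\end{equation}

\paragraph{Step 1 (Size of the estimates)}
Since $\lambda_{t,z}\ge S_j^{-2}$ on $Z_j$, we have $\|a(G)\|_t^2\le\sum_jS_j^2\le S^2$ for every $G$. The matrix $M_{\pi_t}$ dominates both $\Lambda_{\pi_t}$ and $\pi_t(aa^\top)$. Hence every $x\in\R^Z$ determined by the past satisfies
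\begin{equation}\label{eq:size}
|x^\top\hat\theta_t|\le YS\|x\|_t,\qquad
\E_t(x^\top\hat\theta_t)^2\le2\sigma^2x^\top M_{\pi_t}^{-1}\pi_t(aa^\top)M_{\pi_t}^{-1}x\le2\sigma^2\|x\|_t^2 .
\end{equation}
In particular, $\eta\sqrt{\lambda_{t,z}}\,|\hat\theta_{t,z}|\le\eta YS=1/(4\iota)\le1/4$.

\paragraph{Step 2 (One round)}
Let $\mathcal D_t(\pi)=\Psi(\pi_t)+\langle\nabla\Psi(\pi_t),\pi-\pi_t\rangle-\Psi(\pi)$. By the optimality of $\pi_t$ and Lemma~\ref{lem:bias}, $\langle\nabla U_{t-1}(\pi_t)+\beta b_t,\pi-\pi_t\rangle\le0$ for every distribution $\pi$. Since $U_{t-1}-\Psi$ is linear, this says that
\[
U_{t-1}(\pi)+\beta\pi(b_t)\le U_{t-1}(\pi_t)+\beta\pi_t(b_t)-\mathcal D_t(\pi).
\]
Adding $\pi(a)^\top\hat\theta_t$ to both sides gives
\begin{equation}\label{eq:oneround}
U_t(\pi)\le U_{t-1}(\pi_t)+\pi_t(g_t)+\Big[(\pi(a)-\pi_t(a))^\top\hat\theta_t-\mathcal D_t(\pi)\Big].
\end{equation}
The bracket is a sum over coordinates. For $z\in Z_j$, put $p=\pi_t(\bar a_z)$ and $\zeta=\sqrt{\pi(\bar a_z)}-\sqrt p$, so that $\lambda_{t,z}=\ell_jp$. By Step 1, coordinate $z$ contributes
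\[
\hat\theta_{t,z}(\zeta^2+2\zeta\sqrt p)-\frac{\zeta^2}{2\eta\sqrt{\lambda_{t,z}}}
\le2\hat\theta_{t,z}\zeta\sqrt p-\frac{\zeta^2}{4\eta\sqrt{\lambda_{t,z}}}
\le4\eta\sqrt{p/\ell_j}\;\lambda_{t,z}\hat\theta_{t,z}^2 .
\]
Let $V_t$ be the sum of the right side over $z\in Z$. Then \eqref{eq:oneround} gives $\max U_t\le\max U_{t-1}+\pi_t(g_t)+V_t$. We telescope, evaluate $U_T$ at the point mass on $G$, and use \eqref{eq:range}. For all $G$, this yields
\begin{equation}\label{eq:ftrl}
\sum_t\big(g_t(G)-\pi_t(g_t)\big)\le4\sqrt2\,\bar R+\sum_tV_t .
\end{equation}

\paragraph{Step 3 (Cancelling the bias)}
By Lemma~\ref{lem:bias},
\[
\tilde f_t(G)\le\E_tg_t(G)+\eps B,\qquad
\pi_t(\tilde f_t)\ge\E_t\pi_t(g_t)-2\beta F(\pi_t)-\eps B\ge\E_t\pi_t(g_t)-13\eps B .
\]
Let $X_t=(\pi_t(a)-a(G))^\top\hat\theta_t$. Since $b_t$ is determined by the past and $|\tilde f_t-f_t|\le3\eps B$,
\[
f_t(G)-\pi_t(f_t)\le g_t(G)-\pi_t(g_t)+X_t-\E_tX_t+20\eps B .
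\]
Together with \eqref{eq:ftrl}, this gives
\begin{equation}\label{eq:three}
R_T(G)\le(20+4\sqrt2)\bar R+\sum_tV_t+\sum_t(X_t-\E_tX_t)+\sum_t\big(\pi_t(f_t)-f_t(G_t)\big).
\end{equation}

\paragraph{Step 4 (Concentration)}
We bound each of the three sums with failure probability $e^{-\iota}=\delta/3$.

By \eqref{eq:ids}--\eqref{eq:size}, we have $0\le V_t\le4\sqrt2\,\eta Y^2S^3\le v:=\sqrt2\,\bar R/\iota$, and $\sum_t\E_tV_t\le8\sqrt2\,\eta S\sigma^2T\le2\sqrt2\,\bar R$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp(\sum_{i\le t}(V_i-2\E_iV_i)/v)$ is a supermartingale. Markov's inequality gives
\[
\sum_tV_t\le4\sqrt2\,\bar R+v\iota=5\sqrt2\,\bar R.
\]

Next, $\|\pi_t(a)-a(G)\|_t\le2S$, so $|X_t|\le2\bar R/\iota$ and $\E_tX_t^2\le8\sigma^2S^2$. Put $\alpha=\iota/(2\bar R)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E_te^{\alpha(X_t-\E_tX_t)}\le e^{8\alpha^2\sigma^2S^2}$. Markov's inequality gives
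\[
\sum_t(X_t-\E_tX_t)\le8\alpha\sigma^2S^2T+\iota/\alpha=6\bar R .
\]

By the Azuma--Hoeffding inequality, the last sum in \eqref{eq:three} is at most $B\sqrt{2T\iota}\le\sigma\sqrt{2T\iota}=\sqrt2\,\bar R/S\le\sqrt2\,\bar R$. Altogether, $R_T(G)\le(26+10\sqrt2)\bar R\le41\bar R$ with probability at least $1-\delta$.

\paragraph{Step 5 (All graphs at once)}
Only the second sum in \eqref{eq:three} depends on $G$. It is affine in $a(G)$, and its bound used only $\|a(G)\|_t\le S$. Every $a(G)$ is a convex combination of $0$ and the vectors $(S/S_j)e_z$, $z\in Z_j$, because $\sum_j(S_j/S)\sum_{z\in Z_j}a_z(G)\le1$. These vectors also have $\|\cdot\|_t\le S$. Moreover $|Z|=\sum_j\ell_jS_j^2\le S^2\le T$. A union bound over them gives a total failure probability of at most $(T+3)\delta/3\le2T\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
If $s_*=L^2$, then $\rho=1$ and the trivial bound $2BT$ suffices. Otherwise $\Gamma(s_*)=L\Upsilon$.

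For $d\ge3$, take $s=s_*/A$. If $s<16L^2$, then $\rho>(16A)^{-1/4}$, and the trivial bound suffices again. If $s\ge16L^2$, Proposition~\ref{prop:dec} gives a decomposition with
\[
\eps=2A^{1/4}\rho,\qquad\cC\le L\Gamma(s_*)/s=L^2\Upsilon/s\le\eps^4\Upsilon .
\]
Theorem~\ref{thm:general} proves the claim with $C=82A^{1/4}$.

For $d=2$, we have $L^2<s_*\le\Gamma(s_*)\le LT$, and hence $s_*\le T^2$. Take $s=s_*/(A\log^3(es_*))$, so that $\eps=2\sqrt L\,s^{-1/4}=\mathcal O(\rho\log^{3/4}(eT))$. If $s<16L^2$, then $\eps>1$ and the trivial bound suffices. Otherwise $\cC\le AL\log^3s\le Ls_*/s\le L^2\Upsilon/s$, and Theorem~\ref{thm:general} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:hull}}]
Let $Z_1,\dots,Z_J$ be disjoint copies of the nets. The parent of $z\in Z_j$ is a nearest point of $Z_{j-1}$, or the origin if $j=1$. Let $v_z$ be the difference between $z$ and its parent, and let $r_j=2^{1-j}$. Assign to each point of $\mathcal X$ the chain formed by a nearest point of $Z_J$ and its ancestors. Write $\Phi(G)$ as a convex combination, and let $a_z(G)$ be the total weight of the points whose chain contains $z$. This is a $2^{-J}$-decomposition of cost at most $C_V'\kappa2^{J(V-2)}$. Apply Theorem~\ref{thm:general} with the largest $J\ge1$ such that $C_V'\kappa2^{J(V+2)}\le\Upsilon$. If there is no such $J$, the trivial bound suffices.
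\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We find many graphs whose kernel matrix has a large minimum eigenvalue, using entrywise powers of a Gram matrix as in \citep{nguyen}. We then apply the standard change of measure for multi-armed bandits \citep[Chapters 15 and 17]{lattimore}. For independent uniform $x,x'\in\Sph$ and an integer $q\ge1$,
\[
\E(x^\top x')^{2q}=1/Q(q),\qquad Q(q)=\prod_{i=0}^{q-1}\frac{2i+d}{2i+1}.
\]

\begin{lemma}\label{lem:moment}
There is a universal $A'\ge2$ such that $Q(\lceil A's\rceil)\ge40\,\Gamma(s)/\sqrt s$ for all $s\ge1$ and $d\ge2$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:moment}}]
Let $c_0=1/(1440e)$. The function $Q$ is increasing, and $Q(q)\ge(d/(2q))^q$. If $s\le c_0d$, then
\[
Q(\lceil2s\rceil)\ge(d/(6s))^{2s}\ge(40ed/s)^s\ge40\,\Gamma(s).
\]
If $s>c_0d$, then $\Gamma(s)\le(e^2/c_0)^{d/2}(s/d)^{d/2}$. From $\log x\ge1-1/x$,
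\[
\log Q(q)\ge\sum_{i=0}^{q-1}\frac{d-1}{2i+d}\ge\frac{d-1}2\log\Big(1+\frac{2q}d\Big).
\]
Hence $\sqrt s\,Q(\lceil A's\rceil)\ge(2A')^{d/4}(s/d)^{d/2}$, and it suffices to take $\sqrt{2A'}\ge40e^2/c_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $q=\lceil A's_*\rceil$, $H=\Gamma(s_*)/\sqrt{s_*}$ and $K=\lceil4H\rceil$. The definition of $\Gamma$ gives $\Gamma(s)\ge\sqrt s$ for $s\ge1$, so $H\ge1$. Therefore $K-1\ge3H$, and $Q(q)\ge40H\ge8K$ by Lemma~\ref{lem:moment}.

\paragraph{Step 1 (The domain)}
Draw $2K$ independent uniform points on $\Sph$. By Markov's inequality, the expected number of indices $i$ with $\sum_{l\ne i}(x_i^\top x_l)^{2q}>1/2$ is at most $8K^2/Q(q)\le K$. Hence there are points $x_1,\dots,x_K$ for which all these sums are at most $1/2$.

The matrices $[(x_i^\top x_l)^n]_{i,l\le K}$ are positive semidefinite for every $n\ge0$. For $n\ge2q$, their eigenvalues are at least $1/2$ by Gershgorin's theorem. Proposition~\ref{prop:tails} now gives
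\[
\big[k(x_i^\top x_l)\big]_{i,l\le K}\succeq\tfrac12\PP(\xi\ge2q)\,I\succeq\lambda_*I,\qquad\lambda_*=\frac L{10368\sqrt{2q}} .
\]
Let $G^{(i)}$ be any graph on $N$ nodes, all with feature $x_i$. Its aggregated features equal $x_i$, so the matrix above is the GNTK matrix of $\cG=\{G^{(1)},\dots,G^{(K)}\}$. Every function $f$ on $\cG$ thus has squared RKHS norm at most $\sum_if(G^{(i)})^2/\lambda_*$.

\paragraph{Step 2 (Change of measure)}
Let $\Delta=B\sqrt{\lambda_*/5}$. Since $q\le2A's_*$, we have $\Delta/2\ge c\rho B$ for a universal $c>0$. Define
\[
f^{(1)}=\Delta\mathbf 1_{G^{(1)}},\qquad f^{(i)}=f^{(1)}+2\Delta\mathbf 1_{G^{(i)}}\quad(2\le i\le K).
\]
These functions have norm at most $B$. Fix an algorithm, let $\PP_i$ be the law of the interaction under $f^{(i)}$, and let $T_i$ count the selections of $G^{(i)}$. Some $i\ge2$ has $\E_{\PP_1}T_i\le T/(K-1)$. Since $\lambda_*\Upsilon\le L\Upsilon/\sqrt{s_*}\le H$, the chain rule for relative entropy gives
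\[
\mathrm{KL}(\PP_1\|\PP_i)\le\frac{2\Delta^2T}{\sigma^2(K-1)}=\frac{2\lambda_*\Upsilon\iota}{5(K-1)}<\frac\iota5\le\log\frac1{4\delta},
\]
where the last step uses $\delta\le1/8$. By the Bretagnolle--Huber inequality \citep[Theorem 14.2]{lattimore},
\[
\PP_1(T_1\le T/2)+\PP_i(T_1>T/2)\ge\tfrac12e^{-\mathrm{KL}(\PP_1\|\PP_i)}>2\delta .
\]
Each event forces $R_T\ge\Delta T/2$ under the corresponding reward, and at least one of them has probability greater than $\delta$.
\end{proof}

\end{document}
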